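# Continuity of the Optimal Value Function under an Exact Topological Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional parametric nonlinear programs with continuous data, uniformly compact feasible regions, and equality constraints that are continuously differentiable at the nominal parameter. An abstract constraint set may also move, provided that it eventually contains each compact subset of a prescribed open set. We give a condition on the unperturbed problem that is necessary and sufficient for the optimal value to be continuous under every $C^1$ perturbation. The condition is strictly weaker than the Mangasarian–Fromovitz Constraint Qualification, and also than stability under all continuous perturbations. More generally, for each bound on the Lipschitz modulus of the perturbation, we determine the largest possible jump of the optimal value. For semialgebraic nominal data, the same condition is equivalent to a uniform Hölder estimate.

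## 1. Introduction

Gauvin and Tolle [11] proved that the optimal value of a differentiable program with uniformly compact feasible regions is continuous under right-hand side perturbations if the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at a solution. Gauvin and Dubeau [10] treated general perturbations, and Fiacco [8, Theorem 4.2] added a moving abstract constraint set. Arutyunov, Mordukhovich and Zhukovskiy [2, Theorem 5.1] obtained upper semicontinuity for generalized equations when the Lipschitz modulus of the perturbation is below a covering constant. For smooth programs, positivity of that constant amounts to MFCQ.

Several results allow degenerate constraints. Mehlitz and Minchenko [13] use constant rank type conditions on a given parametric family. Arutyunov and Izmailov [1] use 2-regularity, and Arutyunov and Zhukovskiy [3] use higher-order truncations to obtain solvability under small continuous perturbations. These conditions are sufficient only. The closest exact result is that of Franek and Krčál [9, Lemma 3.3]: a zero survives all *continuous* perturbations of a given size precisely when a certain map into a sphere cannot be extended. For the removal of *isolated* zeros, see Coffman and Lebl [6], who also review earlier work on vector fields that includes derivative estimates.

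Our purpose is to find the exact condition for *differentiable* perturbations of

$$\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge0,\quad h(x,\varepsilon)=0,\quad x\in C(\varepsilon)\subseteq E^n. \qquad P(\varepsilon)$$

Here $\varepsilon\in E^k$, and $f,g,h$ take values in $E^1,E^m,E^p$. We assume nothing about the rank of the Jacobian or the structure of the solution set.

Under the standing assumptions of Section 2, Theorem 4.1 computes the largest value of $\limsup_{\varepsilon\to0}f^*(\varepsilon)$, where $f^*$ is the optimal value, over all perturbations with a prescribed Lipschitz modulus. Theorem 4.2 deduces a necessary and sufficient constraint qualification for continuity under all $C^1$ perturbations. Theorem 4.3 shows that, for semialgebraic nominal data, this qualification forces a Hölder rate. Section 5 gives a polynomial program that satisfies the qualification, although it has no regular feasible point and arbitrarily small continuous perturbations make it infeasible.

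The idea of an extension obstruction is classical, and we take its formulation from [9]. The new step is to confine the extension to the small singular directions of the Jacobian, and to prove that this pointwise restriction corresponds exactly to a Lipschitz bound on the perturbation. Our sign condition on multipliers is reminiscent of pseudonormality [4]. Measuring stability by a critical Lipschitz modulus follows the radius theorem of Dontchev, Lewis and Rockafellar [7], which concerns metric regularity rather than solvability.

## 2. Motivation and Preliminaries

Let $R(\varepsilon)$ be the feasible region of $P(\varepsilon)$ and $S(\varepsilon)$ its solution set. We put $f^*(\varepsilon)=+\infty$ when $R(\varepsilon)$ is empty. A point-to-set map is *closed at* $0$ if every limit of points taken from its values at parameters $\varepsilon_j\to0$ belongs to its value at $0$. We assume $p\ge1$; otherwise adjoin a variable $x_{n+1}$ and the equation $x_{n+1}=0$.

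Throughout, we fix the following *nominal data*:

- continuous functions $f_0,g_0$ and a $C^1$ function $h_0$ on $E^n$;
- a closed set $C_0$ and an open set $G\subseteq C_0$.

The nominal feasible region $R_0$ is assumed nonempty and compact, and $v$ denotes the nominal optimal value. Without an abstract constraint, $C_0=G=E^n$. Norms are Euclidean or operator norms, $A(x)=\nabla h_0(x)$, and $Z=h_0^{-1}(0)$.

**Definition 2.1:** $P(\varepsilon)$ is a *perturbation* of the nominal data if

(i) $f,g,h$ are jointly continuous and equal $f_0,g_0,h_0$ at $\varepsilon=0$;

(ii) the sets $C(\varepsilon)$ are closed, $C(0)=C_0$, the map $C$ is closed at $0$, and each compact subset of $G$ lies in $C(\varepsilon)$ for all small $\varepsilon$;

(iii) the sets $R(\varepsilon)$ lie in a fixed compact set for all small $\varepsilon$.

Its *modulus* is

$$\ell=\sup_B\ \limsup_{\varepsilon\to0}\ \operatorname{Lip}\big(h(\cdot,\varepsilon)-h_0;\,B\big)\in[0,\infty],$$

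where $B$ ranges over the closed balls in $G$. It is a *$C^1$ perturbation* if $h$ is jointly $C^1$, in which case $\ell=0$.

The last requirement in (ii) is the uniform form of the hypothesis in [8] that a solution be interior to each $C(\varepsilon)$. Uniformity is needed there too. Take $f=x$, $h=(x-\varepsilon)(x-1)$, $C(0)=[-1,1]$, and $C(\varepsilon)=[-\varepsilon^2,\varepsilon^2]\cup\{1\}$ for $\varepsilon\neq0$. Then $f^*(0)=0$, while $f^*(\varepsilon)=1$ for small $\varepsilon\ne0$.

Strict inequalities survive small perturbations. The question is therefore whether the equalities remain solvable in the open sets

$$\Omega_\alpha=\{x\in G\mid g_0(x)>0,\ f_0(x)<\alpha\}.$$

For compact $K$, let $K^r$ be its closed $r$-neighborhood, and let

$$K_\delta=\{x\in K\mid |h_0(x)|\le\delta\}.$$

For $\theta>0$, let $L_\theta(x)\subseteq E^p$ be the sum of the eigenspaces of $A(x)A(x)^T$ with eigenvalues less than $\theta^2$. Its unit vectors satisfy $|A(x)^T\lambda|<\theta$, so they are approximate abnormal multipliers.

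**Definition 2.2:** A *$(\theta,\delta,c)$-field* on $K$ is a continuous map $\lambda:K_\delta\to E^p$ such that, for all $x\in K_\delta$,

$$|\lambda(x)|=1,\qquad \lambda(x)\in L_\theta(x),\qquad \langle\lambda(x),h_0(x)\rangle\ge-c\delta .$$

The set $K$ is *$\theta$-inessential* if, for some $c\in(0,1)$, such fields exist for arbitrarily small $\delta>0$. Otherwise it is *$\theta$-essential*.

For open $\Omega$, let $\rho(\Omega)$ be the supremum of the $\theta$ for which $\Omega$ contains a $\theta$-essential compact set, with $\rho(\Omega)=0$ if there is none. Put

$$V(\eta)=\inf\{\alpha\mid\rho(\Omega_\alpha)>\eta\}\quad(0\le\eta<\infty),\qquad V(\infty)=V(a),$$

where $a=\max_{R_0}|A|$ and $\inf\emptyset=+\infty$.

A $\theta$-essential set remains essential if $\theta$ is decreased, if the set is enlarged, or if it is intersected with a closed neighborhood of $K\cap Z$. It must meet $Z$, since the empty map counts as a field. Hence $V(\eta)\ge v$.

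Our constraint qualification can be stated without spectral subspaces.

**Topological Multiplier Condition (TMC).** For every $\alpha>v$ there are a compact $K\subset\Omega_\alpha$ and $\theta>0$ such that, for all sufficiently small $\delta>0$, no continuous unit vector field $\lambda$ on $K_\delta$ satisfies

$$|\nabla h_0(x)^T\lambda(x)|\le\theta,\qquad\langle\lambda(x),h_0(x)\rangle\ge-\delta/2\qquad\text{for all }x\in K_\delta.$$

Thus MFCQ excludes an abnormal multiplier at one point, whereas TMC excludes only a continuous choice of them with a sign restriction.

**Lemma 2.3:** Let $\mu$ be a continuous unit vector field on $K_\delta$ with $\operatorname{dist}(\mu(x),L_{\theta/2}(x))\le1/10$ and $\langle\mu,h_0\rangle\ge-3\delta/5$. Then $K$ carries a $(\theta,\delta,4/5)$-field. The distance condition holds whenever $|A^T\mu|\le\theta/20$.

*Proof:* Take a continuous $\pi$ with values in $[0,1]$, equal to $1$ on $[0,\theta^2/4]$ and to $0$ on $[\theta^2,\infty)$. The field $\mu'=\pi(AA^T)\mu$ is continuous, lies in $L_\theta$, and satisfies $|\mu'-\mu|\le1/10$. Hence $|\mu'|\ge9/10$ and $\langle\mu',h_0\rangle\ge-7\delta/10$, so $\mu'/|\mu'|$ is the required field. The last assertion follows from $|A^T\mu|\ge(\theta/2)\operatorname{dist}(\mu,L_{\theta/2})$. ∎

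## 3. Solvability Properties of the Equality Constraints

We first obtain a field from a perturbation that has no zero. The construction is a form of variable reduction that remains continuous where the rank of $A$ changes.

**Lemma 3.1:** Let $K$ be compact, $r,\delta>0$, $0\le b<\theta$, $0\le\kappa\le\delta$, and $2\delta\le(\theta-b)r$. Let $H:K^r\to E^p$ be continuous and have no zero. Suppose that, for every $x\in K_\delta$,

- $|H(x)-h_0(x)|\le\kappa$, and
- $z\mapsto H(x+z)-A(x)z$ is $b$-Lipschitz on $|z|\le r$.

Then $K$ carries a $(\theta,\delta,\,b/\theta+2\kappa/\delta)$-field.

*Proof:* Fix $x\in K_\delta$ and write $A=A(x)$ and $y=H(x)$, so that $|y|\le2\delta$. Let $Q$ be the positive part of the symmetric matrix $\theta^2I-A^TA$, and put $W=A^TA+Q$. An eigenvalue $\sigma^2$ of $A^TA$ corresponds to the eigenvalue $\max(\sigma^2,\theta^2)$ of $W$. Thus $W\succeq\theta^2I$ and $|W^{-1}A^T|\le1/\theta$.

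The map

$$z\mapsto-W^{-1}A^T\big(H(x+z)-Az\big)$$

is a contraction with constant $b/\theta$. It sends the ball $|z|\le r$ into itself, because $(2\delta+br)/\theta\le r$. It is jointly continuous in $(x,z)$, so its fixed point $z=z(x)$ is continuous in $x$. Put $\xi=H(x+z)\neq0$ and $\lambda(x)=\xi/|\xi|$. The fixed point equation reads

$$Qz+A^T\xi=0.\tag{1}$$

Suppose $AA^Tu=\sigma^2u$ with $\sigma\ge\theta$. Then $QA^Tu=0$, and taking the inner product of (1) with $A^Tu$ gives $\langle u,\xi\rangle=0$. Therefore $\lambda(x)\in L_\theta(x)$.

For the sign condition, put $w=\xi-Az$ and $\beta=b/\theta$. By (1),

$$\langle\xi,w\rangle=|\xi|^2+\langle Qz,z\rangle\ge0,$$

$$|w|^2=|\xi|^2+2\langle Qz,z\rangle+|Az|^2\ge|\xi|^2+\theta^2|z|^2.$$

Hence $w\ne0$ and $|w-y|\le b|z|\le\beta|w|$. With $t=|y|^2/|w|^2$, expansion of the squares gives

$$|y-tw|=\frac{|y|}{|w|}\,|w-y|\le\beta|y|.$$

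It follows that $\langle\lambda,y\rangle\ge\langle\lambda,y-tw\rangle\ge-\beta|y|$. Finally,

$$\langle\lambda,h_0(x)\rangle\ge-\beta(\delta+\kappa)-\kappa\ge-\beta\delta-2\kappa.\qquad∎$$

The converse must control the derivative of the perturbation without any bound on the derivative of the field.

**Lemma 3.2:** Let $K$ be $\theta$-inessential, let $U$ be an open set containing $K\cap Z$, and let $\theta'>\theta$ and $\kappa>0$. There is a $C^\infty$ map $e$ with compact support in $U$ such that $|e|<\kappa$ and $|\nabla e|<\theta'$ everywhere, and $h_0+e$ has no zero in $K$.

*Proof:* We first make the choices that do not depend on $\delta$. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $U$, and equal to $1$ near $K\cap Z$. Let $X$ be a closed ball containing $K$ and the support of $\chi$, and put $a_X=\max_X|A|$. Take $c$ from Definition 2.2. Choose $\theta_1\in(\theta,\theta')$ and $\zeta>0$ with

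$$c+2\zeta<1-2\zeta,\qquad\theta_1+\zeta+\zeta a_X<\theta'.$$

Choose smooth compactly supported functions $\pi_1,\pi_2:E^1\to[0,1]$ such that $\pi_1=1$ on $[0,\theta^2]$, $\pi_2=1$ on the support of $\pi_1$, and $\pi_2=0$ on $[\theta_1^2,\infty)$. Then $\pi_1(AA^T)$ is the identity on $L_\theta$, and $|\pi_2(AA^T)A|\le\theta_1$.

Let $\tilde A$ be a smooth matrix function approximating $A$ uniformly on $X$, and put $\Pi_i=\pi_i(\tilde A\tilde A^T)$. These matrices are symmetric with spectrum in $[0,1]$. They are smooth in $x$, as Fourier inversion of $\pi_i$ shows. If the approximation is close enough, then on $X$

$$\Pi_2\Pi_1=\Pi_1,\qquad|\Pi_1-\pi_1(AA^T)|\le\zeta,\qquad|\Pi_2A|\le\theta_1+\zeta.$$

Finally, take a standard logarithmic cutoff: a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1]$, $\psi=0$ on some $[N,\infty)$, and $s|\psi'(s)|\le\zeta$.

Now let $\lambda$ be a $(\theta,\delta,c)$-field, where $\delta<1/2$ is so small that $\chi=1$ on $K_{N\delta}$. Choose a smooth $\mu$ on $E^n$ with $|\mu-\lambda|\le\zeta$ on $K_\delta$, and put $\nu=\Pi_1\mu$. Then $\Pi_2\nu=\nu$, and $|\nu-\lambda|\le2\zeta$ on $K_\delta$.

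Put $c'=(c+2\zeta)/(1-2\zeta)<1$. Let $\varphi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,c'\delta]$ and to $0$ on $[\delta,\infty)$. We claim that

$$F=h_0+\varphi(|h_0|)\,\nu$$

has no zero in $K$. A zero would lie in $K_\delta$, and there

$$(1-2\zeta)|h_0|\le|\nu||h_0|=-\langle\nu,h_0\rangle\le(c+2\zeta)\delta.$$

This forces $\varphi(|h_0|)=1$. Then $|h_0|=|\nu|>1/2>\delta$, a contradiction.

For $0<\tau<1$, the matrix $T=I-(1-\tau)\psi(|h_0|/\delta)\Pi_2$ is positive definite, so $TF$ also has no zero in $K$. Since $\Pi_2\nu=\nu$, and $\psi(|h_0|/\delta)=1$ wherever $\varphi(|h_0|)\ne0$, we have

$$TF-h_0=-(1-\tau)u+\tau\varphi(|h_0|)\nu,\qquad u=\psi(|h_0|/\delta)\,\Pi_2h_0.\tag{2}$$

Both terms are $C^1$. On $X$, the product rule gives

$$|u|\le N\delta,\qquad|\nabla u|\le(\theta_1+\zeta)+\zeta a_X+O(\delta).$$

The three summands come from differentiating $h_0$, the cutoff, and $\Pi_2$, respectively. The constant in $O(\delta)$ does not depend on $\lambda$.

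Put $e=\chi\,(TF-h_0)$. On $K$, expression (2) vanishes outside $K_{N\delta}$, so $h_0+e=TF$ there. Choose $\delta$ small first. Then, with $\nu$ and $\varphi$ fixed, choose $\tau$ small. This gives $|e|<\kappa$ and $|\nabla e|<\theta'$. A sufficiently fine mollification of $e$ retains all the required properties. ∎

## 4. Continuity Properties of $f^*(\varepsilon)$, $R(\varepsilon)$, and $S(\varepsilon)$

We write $D(s)=\{x\mid\operatorname{dist}(x,E^n\setminus G)\ge s\}$, which is $E^n$ when $G=E^n$.

**Theorem 4.1:** Let $\eta\in[0,\infty]$.

(i) For every perturbation of modulus at most $\eta$, the map $R$ is closed at $0$, and

$$v\le\liminf_{\varepsilon\to0}f^*(\varepsilon)\le\limsup_{\varepsilon\to0}f^*(\varepsilon)\le V(\eta).$$

(ii) Some perturbation with a scalar parameter and modulus at most $\eta$ satisfies $\limsup_{\varepsilon\to0}f^*(\varepsilon)=V(\eta)$. It can be chosen with $f=f_0$, $g_i=(g_0)_i-\varepsilon^2$, $C(\varepsilon)=D(|\varepsilon|)$ for $\varepsilon\ne0$, and $h-h_0$ of class $C^\infty$ in $x$. If $\eta=0$, it can be chosen to be a $C^1$ perturbation as well.

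*Proof:* (i) If $\varepsilon_j\to0$ and $x_j\in R(\varepsilon_j)$, then the sequence $x_j$ is bounded and its limit points lie in $R_0$. This gives closedness of $R$ and the lower bound, as in [8, Theorem 4.1].

For the upper bound, first let $\eta<\infty$ and suppose $\rho(\Omega_\alpha)>\eta$. Choose $\eta<b<\theta$, a $\theta$-essential set $K\subset\Omega_\alpha$, and $c\in(b/\theta,1)$. Cover $K$ by finitely many open balls with closures in $G$. The definition of $\ell$ and the uniform continuity of $A$ on compact sets then give $r>0$ such that $K^r\subset\Omega_\alpha$ and $H=h(\cdot,\varepsilon)$ satisfies the Lipschitz hypothesis of Lemma 3.1 for all small $\varepsilon$.

Fix $\delta\le(\theta-b)r/2$ for which $K$ has no $(\theta,\delta,c)$-field. For small $\varepsilon$, the number $\kappa=\max_K|H-h_0|$ satisfies $b/\theta+2\kappa/\delta\le c$. By Lemma 3.1, $H$ has a zero in $K^r$. For small $\varepsilon$ we also have $K^r\subseteq C(\varepsilon)$, and $g(\cdot,\varepsilon)>0$ and $f(\cdot,\varepsilon)<\alpha$ on $K^r$. Thus $f^*(\varepsilon)<\alpha$.

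Next let $\eta=\infty$ and suppose $\rho(\Omega_\alpha)>a$. Choose a $\theta$-essential $K\subset\Omega_\alpha$ with $\theta>a$. Since $K\cap Z\subseteq R_0$, we have $L_\theta=E^p$ on $K_\delta$ for small $\delta$. Fix such a $\delta$ for which there is no $(\theta,\delta,1/2)$-field. Every continuous $H$ with $|H-h_0|\le\delta/2$ on $K$ has a zero in $K$, since otherwise $H/|H|$ would be such a field. Again $f^*(\varepsilon)<\alpha$ for small $\varepsilon$. Taking the infimum over $\alpha$ proves (i).

(ii) Since $V(\infty)=V(a)$, we may assume $\eta<\infty$. Let $B$ be a closed ball with $R_0$ in its interior. Take $\alpha_j<V(\eta)$ with $\alpha_j\to V(\eta)$, and put $t_j=2^{-j}$ and

$$K(j)=\{x\in B\cap D(t_j)\mid (g_0)_i(x)\ge t_j^2\text{ for all }i,\ f_0(x)\le\alpha_j\}.$$

This compact set lies in $\Omega_\alpha$ for some $\alpha<V(\eta)$, so it is $(\eta+t_j)$-inessential. Its zeros lie in $R_0$. Lemma 3.2 provides a smooth $e_j$, supported in $B$, such that

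$$|e_j|<t_j^2,\qquad|\nabla e_j|<\eta+2t_j,\qquad h_0+e_j\ne0\text{ on }K(j).$$

Let $\beta$ be smooth, with values in $[0,1]$, support in $(3/4,5/4)$, and $\beta(1)=1$. Define

$$h(x,\varepsilon)=h_0(x)+\sum_{j\ge1}\beta(\varepsilon/t_j)\,e_j(x),$$

and define $f,g,C$ as in the statement.

The summands have disjoint supports in $\varepsilon$. The sum is $O(\varepsilon^2)$, its $\varepsilon$-derivative is $O(|\varepsilon|)$, and its $x$-derivative has norm at most $\eta+O(|\varepsilon|)$. Hence $\ell\le\eta$, and $h$ is jointly $C^1$ if $\eta=0$.

A feasible point outside $B$ would belong to $R_0$, so $R(\varepsilon)\subseteq B$. Thus Definition 2.1 is satisfied. A point of $R(t_j)$ with $f_0\le\alpha_j$ would be a zero of $h_0+e_j$ in $K(j)$. Therefore $f^*(t_j)\ge\alpha_j$, and (i) completes the proof. ∎

Our main continuity result follows.

**Theorem 4.2:** The following are equivalent.

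(a) $f^*$ is continuous at $0$ for every $C^1$ perturbation.

(b) For every perturbation of modulus $0$, the set $S(\varepsilon)$ is nonempty near $0$, the maps $R$ and $S$ are closed at $0$, and $f^*$ is continuous at $0$.

(c) $\rho(\Omega_\alpha)>0$ for every $\alpha>v$.

(d) TMC holds.

More generally, for $\eta\in[0,\infty]$, the conclusions in (b) hold for every perturbation of modulus at most $\eta$ if and only if $V(\eta)=v$.

*Proof:* If $f^*$ is continuous at $0$, then $R(\varepsilon)$ is nonempty and compact near $0$, so $S(\varepsilon)\neq\emptyset$. If $x_j\in S(\varepsilon_j)$ and $(x_j,\varepsilon_j)\to(x,0)$, then $x\in R_0$ and $f_0(x)=\lim f^*(\varepsilon_j)=v$. Hence $S$ is closed at $0$. Since (c) says that $V(0)=v$, Theorem 4.1 gives the last assertion and the equivalence of (a), (b) and (c).

If $K$ is $\theta$-essential, Lemma 2.3 shows that $K$ and $\theta/20$ satisfy the requirement in TMC. So (c) implies (d).

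Conversely, let $K\subset\Omega_\alpha$ and $\theta$ be given by TMC, and suppose $\rho(\Omega_\alpha)=0$. Choose $r$ so that $K^r\subset\Omega_\alpha$ and $|A(x+z)-A(x)|\le\theta/8$ for $x\in K$ and $|z|\le r$. The set $K^r$ is $(\theta/16)$-inessential. For each small $\delta$, Lemma 3.2 gives $e$ with $|e|<\delta/8$ and $|\nabla e|<\theta/8$ such that $h_0+e$ has no zero in $K^r$. Lemma 3.1, with $b=\theta/4$, then gives a $(\theta,\delta,1/2)$-field on $K$. This contradicts TMC. ∎

We next obtain a rate. Fix a closed ball $B$ with $R_0$ in its interior. Call a program $(f,g,h,C)$, with continuous functions, *$\kappa$-close* to the nominal one if

- $f$, each $g_i$, and $h$ differ from their nominal counterparts by at most $\kappa$ on $B$;
- $\operatorname{Lip}(h-h_0;B)\le\kappa$;
- $B\cap D(\kappa)\subseteq B\cap C\subseteq\{x\mid\operatorname{dist}(x,C_0)\le\kappa\}$.

Let $f_B^*$ be its optimal value with $x$ restricted to $B$. For a perturbation in the sense of Definition 2.1, this restriction has no effect when $\varepsilon$ is small.

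We use three standard facts of semialgebraic geometry [5, Chapters 2 and 9].

1. Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic.
2. A positive semialgebraic function of $t>0$ exceeds some power $t^N$ near $0$. One that tends to $0$ as $t\to0$ is $O(t^\gamma)$ for some $\gamma>0$.
3. (Hardt's theorem.) Given a semialgebraic family of sets with finitely many semialgebraic subfamilies, the parameter space has a finite semialgebraic partition such that any two members over the same piece are homeomorphic by a map respecting the subsets.

**Theorem 4.3:** Suppose that $f_0,g_0,h_0,C_0,G$ are semialgebraic. Then TMC holds if and only if there are $M,\gamma,\kappa_0>0$ such that every $\kappa$-close program with $0<\kappa\le\kappa_0$ satisfies

$$|f_B^*-v|\le M\kappa^\gamma.$$

The perturbed data need not be semialgebraic.

*Proof:* The perturbation of Theorem 4.1(ii) with $\eta=0$ is $O(|\varepsilon|)$-close. The estimate therefore implies $V(0)=v$, and hence TMC.

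Now assume TMC. The maximum of $v-f_0$ over

$$\{x\in B\mid (g_0)_i\ge-\kappa\text{ for all }i,\ |h_0|\le\kappa,\ \operatorname{dist}(x,C_0)\le\kappa\}$$

is semialgebraic in $\kappa$, and it tends to $0$ by compactness. This gives the lower estimate for $f_B^*$.

For the upper estimate, let $t,s>0$ and put

$$X(t,s)=\{x\in B\cap D(s)\mid (g_0)_i\ge s\text{ for all }i,\ f_0\le v+t\}.$$

Let $K(t,s)$ be the compact set of centers of closed balls of radius $s$ contained in $X(t,s)$. Fix a finite $1/20$-net $\{w_j\}$ of the unit sphere of $E^p$. For $\delta>0$, put $Y=K(t,s)_\delta$. Let $Y_j$ consist of those $x\in Y$ for which some unit vector $u\in L_s(x)$ satisfies

$$|u-w_j|\le1/20,\qquad\langle u,h_0(x)\rangle\ge-\delta/2.$$

A *coarse field* is a continuous unit vector field $\mu$ on $Y$ such that each $x\in Y$ has an index $j$ with $x\in Y_j$ and $|\mu(x)-w_j|\le1/20$.

Every $(s,\delta,1/2)$-field is a coarse field. By Lemma 2.3, every coarse field yields a $(2s,\delta,4/5)$-field. Moreover, the existence of a coarse field depends only on the homeomorphism type of $Y$ with its subsets $Y_j$. By Hardt's theorem, the set $\Sigma$ of triples $(t,s,\delta)$ admitting no coarse field is semialgebraic.

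Fix $t>0$. By Theorem 4.2, $\Omega_{v+t}$ contains a $\theta$-essential set for some $\theta>0$. Intersecting it with a closed neighborhood of $R_0$, we may assume that it is interior to $B$. It then lies in $K(t,s)$ for all small $s$. For such an $s\le\theta/2$, we have $(t,s,\delta)\in\Sigma$ for all small $\delta$.

Let $\omega$ be the modulus of continuity of $A$ on $B$. Let $\kappa^*(t)$ be the supremum of the $\kappa\in(0,t]$ for which there are $s,\delta,r>0$ with

$$(t,s,\delta)\in\Sigma,\quad r\le s,\quad\omega(r)\le s/8,\quad\delta\le sr/4,\quad\kappa\le\min(s,\delta)/8.\tag{3}$$

The function $\kappa^*$ is semialgebraic, and it is positive by the preceding paragraph. Hence $\kappa^*(t)>t^N$ for some $N$ and all small $t$.

Given a small $\kappa$, put $t=\kappa^{1/N}$. Then $\kappa<\kappa^*(t)$, so (3) can be satisfied. Consider a $\kappa$-close program. If its function $h$ had no zero in $K(t,s)^r$, Lemma 3.1 with $\theta=s$ and $b=s/4$ would give an $(s,\delta,1/2)$-field, contrary to $(t,s,\delta)\in\Sigma$. So $h$ has a zero in $X(t,s)$. That zero is feasible because $\kappa\le s$. Therefore

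$$f_B^*\le v+t+\kappa\le v+2\kappa^{1/N}.\qquad∎$$

The last result of this section evaluates the criterion in three cases. The first recovers the theorem of [8], with the uniform interior hypothesis of Section 2.

**Corollary 4.4:** Let $\Omega$ be open.

(i) If $\Omega$ contains a zero of $h_0$ at which $A$ is surjective, then $\rho(\Omega)=\infty$. If $g_0$ is $C^1$ and MFCQ holds at some $x^*\in S(0)\cap G$, then $V(\eta)=v$ for all $\eta\in[0,\infty]$.

(ii) If $p=1$, then $\rho(\Omega)=\infty$ when $h_0$ takes both signs in some component of $\Omega$, and $\rho(\Omega)=0$ otherwise.

(iii) Suppose that the zeros of $h_0$ in $\Omega$ are isolated. At each of them, use an orthogonal change in $E^p$ and local $C^1$ coordinates $(u,y)$ centered at the zero to write $h_0=(u,\tilde h(u,y))$ with $\nabla\tilde h(0)=0$. Then $\rho(\Omega)>0$ if and only if, at some zero, the restriction of $\tilde h(0,\cdot)$ to a small sphere $|y|=r$ has no continuous zero-free extension to the ball.

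*Proof:* By Lemma 3.2, a compact set is $\theta$-essential for every $\theta$ if every uniformly small continuous perturbation of $h_0$ has a zero in it.

(i) By Brouwer's theorem, this applies to a small ball about a regular zero. MFCQ states that $A(x^*)$ is surjective and that some $d\in\ker A(x^*)$ has positive inner product with the gradients of all active inequalities. The implicit function theorem gives a curve of regular zeros leaving $x^*$ with velocity $d$. This curve enters every $\Omega_\alpha$ with $\alpha>v$.

(ii) If $h_0$ changes sign in a component, apply the opening observation to a path joining points of opposite sign. Otherwise, $A=0$ at all zeros in $\Omega$. Choose $\lambda=\pm1$, constant on components, with $\lambda h_0\ge0$. For any compact $K\subset\Omega$ and any $\theta$, this is a field for all small $\delta$.

(iii) The extension property does not depend on the small radius $r$, by radial homotopy. Suppose that it fails at some zero. For a $C^1$-small perturbation, the first group of equations can be solved by contraction for a small continuous $u=u(y)$ on $|y|\le r$. The remaining map of $y$ is uniformly close to $\tilde h(0,\cdot)$, so it has a zero. Lemma 3.2 now gives $\rho(\Omega)>0$.

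Suppose instead that extensions exist at all zeros, and let $K\subset\Omega$ be compact. For small $\delta$, the set $K_\delta$ lies in disjoint coordinate neighborhoods of finitely many zeros. In each of them, choose $r$ so that $|\tilde h(0,y)|\le\delta/4$ for $|y|\le r$. Extend $\tilde h(0,y)/|\tilde h(0,y)|$ from $|y|\ge r$ to a continuous unit field $\hat\lambda(y)$, and put $\mu=(0,\hat\lambda(y))$.

On $K_\delta$ we have $|u|\le\delta$ and $\nabla\tilde h=o(1)$ as $\delta\to0$. Hence $A^T\mu=o(1)$ and $\langle\mu,h_0\rangle\ge-\delta/4-o(\delta)$, uniformly. By Lemma 2.3, $K$ is $\theta$-inessential for every $\theta$. ∎

## 5. Concluding Remarks, an Example, and Extensions

The following example separates TMC from the conditions discussed in Section 1. Identify $E^2$ with the complex plane, write $z=x_1+ix_2$, take $C_0=G=E^2$, and consider

$$\min\ |z|^2\quad\text{s.t.}\quad1-|z|^2\ge0,\qquad x_1z^2=0.$$

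The feasible region is a segment of the line $x_1=0$, and the unique solution is $0$. On this line, the singular values of $A$ are $x_2^2$ and $0$. Since $\det A=6x_1^2|z|^2$, no feasible point is regular and the rank is not constant near any feasible point. The first and second derivatives of $h_0$ both vanish at the solution. We show that

$$\rho(\Omega_\alpha)=\min(\alpha,1)\qquad(\alpha>0).\tag{4}$$

Let $K$ be the closed disk of radius $s$ about $0$. It suffices to prove that $K$ is $\theta$-essential for $\theta<s^2$ and $\theta$-inessential for $\theta>s^2$.

Suppose that $K$ is $\theta$-inessential with $\theta<\theta'<s^2$. Lemma 3.2 gives maps $H=h_0+e$ with no zero in $K$, with $|\nabla e|<\theta'$, and with $e$ arbitrarily small. On the boundary circle $z=se^{it}$, we have $h_0=s^3\cos t\,e^{2it}$. The $t$-derivative of $\operatorname{Re}h_0$ has absolute value $s^3$ at $t=\pm\pi/2$, while that of $\operatorname{Re}e$ is at most $\theta's<s^3$. So $\operatorname{Re}H$ is strictly monotone on the two arcs $|t\mp\pi/2|\le\beta$, for some $\beta\in(0,\pi/4)$ independent of $e$.

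On each of these arcs, $H$ meets the imaginary axis at most once, so its argument changes by less than $2\pi$ in absolute value. Up to an error that vanishes with $\max|e|$, this change is congruent to $\pi+4\beta$ modulo $2\pi$, and hence is at least $4\beta-\pi$. On each of the two remaining arcs, the change tends to $2\pi-4\beta$. Thus $H$ has positive winding number on the circle, which is impossible for a map with no zero in $K$.

Now let $\theta>s^2$, so that $L_\theta=E^2$ on $K_\delta$ for small $\delta$. On each half-plane $x_1\ge\beta$ and $x_1\le-\beta$, where $\beta>0$, the map $h_0$ has a continuous complex logarithm. Interpolate these logarithms linearly in $x_1$ across the strip between the half-planes, and exponentiate. The resulting map $H$ has no zero, and $|H-h_0|=O(\beta)$ on $K$. For $\beta$ small relative to $\delta$, the map $H/|H|$ is a $(\theta,\delta,1/2)$-field. This proves (4).

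Consequently

$$V(\eta)=\eta\quad(0\le\eta<1),\qquad V(\eta)=+\infty\quad(\eta\ge1).$$

The optimal value is continuous under every $C^1$ perturbation, and it obeys the Hölder estimate of Theorem 4.3. Yet for each $\eta\in(0,1)$, some perturbation of modulus at most $\eta$ makes it jump by exactly $\eta$, and some perturbation of modulus at most $1$ destroys feasibility. No criterion that guarantees solvability under all small continuous perturbations, such as those of [3] and [9], can therefore detect the continuity in this example.

The results have three limitations. First, TMC is exact for the class of perturbations in Definition 2.1. A particular family may have a continuous optimal value when TMC fails, and the necessity proof moves the abstract set unless $G=E^n$. Second, TMC remains sufficient for perturbations that are jointly $C^2$ or smoother, but we do not claim that it is necessary for them. Third, Theorem 4.3 does not identify the best exponent $\gamma$. Exact criteria for smoother perturbations, and for abstract sets without interior, would be natural extensions.
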